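# Local Dissipativity Certificates Without a Quadratic Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong and Bridgeman certify local QSR dissipativity by a semidefinite program on a triangulation. Their feasibility guarantee needs a sufficiently large reserve of dissipation. We prove guarantees in which the dissipation margin may vanish faster than quadratically at the origin, as it must when the certified gain equals the $\mathcal H_\infty$ norm of the linearization. We assume that the supply is positive definite in the input and that the linearization is stabilizable. The storage function is a continuous piecewise affine function plus a rational function. For $\mathcal C^4$ systems whose critical frequencies are nondegenerate, a margin of order $|x|^4$ always yields a finite certificate, whatever the number of these frequencies and their resonances. The order is sharp among even orders: one such polynomial system has margin $|x|^6$ and no semialgebraic storage function. If there is at most one critical frequency and it is simple, every finite order suffices for smooth systems, and every positive definite margin suffices for analytic ones. When an optimal supply rate meets these conditions, a finite program attains it exactly.

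## 1 Introduction

Dissipativity lets the stability of a network be decided from input-output properties of its parts [4, 5]. For a nonlinear subsystem, such a property is established by exhibiting a storage function. Sum of squares (SOS) programs search for one when the dynamics are polynomial [8], and kernel methods estimate one from data [10]. Continuous piecewise affine (CPA) functions, used for stability in [7], were applied to gain analysis in [2] and to QSR dissipativity by Strong and Bridgeman [1].

The solution guarantees of [1, Theorems 15–17] assume a $\mathcal C^2$ storage function and a reserve in the supply rate large enough to absorb the error bounds. Their argument for the quadratic part of the storage function needs the linearized inequality to be strict. Other converse results also leave a gap. The linearization theorem of van der Schaft [6] yields local storage functions for gains strictly above the $\mathcal H_\infty$ norm, and the smoothing theorem of Rosier and Sontag [9] increases the gain slightly. Yet in both gain examples of [1], the true gain equals the norm of the linearization. At that value the linearized inequality cannot be strict, and higher order terms decide the question.

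Power series have been used in related critical cases, for Lyapunov functions [12] and for Hamilton–Jacobi equations [11]. Static polynomial optimization has a theory of finite convergence [13]. On the other hand, degenerate equilibria can lack polynomial [15] or even semialgebraic [16] Lyapunov functions, so some condition is needed.

### Contributions

Assume that the supply is positive definite in the input and that the linearization is stabilizable. Call the critical frequencies of the linearization *peaks* (Section 2.2). Theorem 6 shows that a finite semidefinite program certifies dissipativity in three cases:

- the data are $\mathcal C^4$, every peak is nondegenerate, and the margin has order four;
- the data are $\mathcal C^N$, there is at most one peak, it is simple, and the margin has even order $N$;
- the data are analytic, there is at most one peak, it is simple, and the margin is any positive definite function.

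In each case the margin condition is also necessary for strict feasibility. The size of the margin is arbitrary, $Q$ may be indefinite, and the given storage function need only be bounded and continuous at the origin. Corollary 7 deduces exact attainment of optimal supply rates. Theorem 16 shows that order four cannot be raised to six in the first case, and that polynomials do not suffice there.

We borrow vertex error bounds from [1, 7], least action subsolutions and their symmetrization from weak KAM theory [17, 18], two-time-scale averaging from optimal control [19], and the denominators $|x|^{2k}$ from [14, 20].

### Notation

The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. Positive constants $c,C$ may change between occurrences. We write $O(j)$ for $O(|(x,u)|^j)$. A *form* is a homogeneous polynomial.

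## 2 Problem Statement and Background

Consider
$$
\dot x=F(x,u)=f(x)+G(x)u,\qquad y=h(x)+J(x)u, \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f(0)=0$ and $h(0)=0$. Let $\mathcal X$ be a connected, compact, triangulable set with the origin in its interior. The *data* $f,G,h,J$ are $\mathcal C^2$ near $\mathcal X$. A *trajectory in $\mathcal X$* is a solution with locally square integrable input whose state stays in $\mathcal X$. No invariance is assumed.

### 2.1 Local Dissipativity

For symmetric $Q,R$ and any $S$, set
$$
\ell(x,u)=y^\top Qy+2y^\top Su+u^\top Ru,\qquad L_V=\ell-\nabla V\cdot F .
$$

**Definition 1.** A bounded $\Phi:\mathcal X\to\mathbb R$ is a *storage function with margin* $\alpha\ge0$ if every trajectory in $\mathcal X$ satisfies
$$
\Phi(x(T))-\Phi(x(0))\le\int_0^T\big(\ell(x,u)-\alpha(x)\big)\,dt. \tag{2}
$$
If no margin is named, $\alpha=0$. The system is *strictly dissipative* if (2) holds with $\Phi$ continuous at the origin and $\alpha$ continuous and positive definite. The margin has *order $N$* if $\alpha=c|x|^N$.

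Adding a constant makes $\Phi$ nonnegative. Put $A=Df(0)$ and $B=G(0)$. If $(A,B)$ is controllable, strict dissipativity just says that the integrals in (2) are bounded below uniformly. Indeed, the available storage [4] is then bounded. It is continuous at the origin because small trajectories join nearby states to and from the origin in unit time.

**Assumption 2.** The pair $(A,B)$ is stabilizable, and $\bar R=R+S^\top J+J^\top S+J^\top QJ\succ0$ on $\mathcal X$.

This excludes passivity without feedthrough. When $B=0$, as in [1, Theorem 15], it requires $A$ to be Hurwitz.

### 2.2 Peaks of the Linearization

Write the quadratic part of $\ell$ as $\ell_2=x^\top Q_0x+2x^\top S_0u+u^\top R_0u$, and define
$$
\mathbf H=\begin{bmatrix}A_0&-\Gamma_0\\-Q_1&-A_0^\top\end{bmatrix},\quad A_0=A-BR_0^{-1}S_0^\top,\quad \Gamma_0=BR_0^{-1}B^\top,\quad Q_1=Q_0-S_0R_0^{-1}S_0^\top .
$$
A *peak* is a frequency $\omega\ge0$ such that $i\omega$ is an eigenvalue of $\mathbf H$. It is *nondegenerate* if its Jordan blocks have size at most two, and *simple* if its algebraic multiplicity is two.

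For a stable system and the supply $\gamma^2|u|^2-|y|^2$, with $\gamma$ the $\mathcal H_\infty$ norm of the linearization, the peaks are the frequencies that attain the norm.

### 2.3 Piecewise Affine and Rational Functions

Let $\{\sigma_i\}$ triangulate $\mathcal X$, with vertices $x_{i,j}$ and largest diameter $\Delta$. A CPA function $W$ is determined by its vertex values and has a constant gradient $\nabla W_i$ on $\sigma_i$.

Let $\mathbf X_i$ have rows $x_{i,j}-x_{i,0}$. The triangulation is *$\varkappa$-regular* if $\|\mathbf X_i^{-1}\|\operatorname{diam}\sigma_i\le\varkappa$ for all $i$. Edgewise subdivision [23] gives arbitrarily fine triangulations with a common $\varkappa$. On these, Taylor's theorem shows that CPA interpolation of a $\mathcal C^2$ function has gradient error $O(\Delta)$.

Let $\mathcal R_j$ consist of the functions $P(x)/|x|^{2k}$, where $k\ge0$ and $P$ is a form of degree $2k+j$. Put $\mathcal R_{\ge j}=\sum_{i\ge j}\mathcal R_i$. The space $\mathcal R=\mathcal R_{\ge0}$ is a ring, generated by the $x_i$ and the quotients $x_ax_b/|x|^2$. Elements of $\mathcal R_{\ge2}$ are $\mathcal C^1$ on $\mathbb R^n$ and smooth away from the origin.

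## 3 Error Bounds for Function Synthesis

Fix $k\ge0$ and an even $N\ge2$ such that the data are $\mathcal C^N$ on a ball $\mathbb B_{\bar r}\subset\mathcal X$. The candidate storage functions are
$$
V=V_P+W,\qquad V_P=P(x)/|x|^{2k},
$$
where $W$ is CPA and $P$ has terms of degrees $2k+2,\dots,2k+N$. The vector $\theta$ lists the entries of $Q,S,R$ and the coefficients of $P$.

A hat on $F$, $\ell$ or $L_V$ means that the data are replaced by their Taylor polynomials of degree $N-1$. Put
$$
\mu(x,u)=|x|^{N-2}(|x|^2+|u|^2).
$$
Define the symmetric matrix $\mathbf L(x;\theta,q)$, which is linear in $(\theta,q)$, by
$$
\begin{bmatrix}1\\u\end{bmatrix}^{\!\top}\mathbf L(x;\theta,q)\begin{bmatrix}1\\u\end{bmatrix}=L_{V_P}(x,u)-q\cdot F(x,u).
$$

**Lemma 3.** There is a constant $\kappa$, and for each $r\le\bar r$ a constant $\beta$, both independent of $\theta$, $q$ and the triangulation, such that
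$$
|L_{V_P}-\hat L_{V_P}|\le\kappa\|\theta\|_1|x|\,\mu\quad\text{on }\mathbb B_{\bar r}\times\mathbb R^m, \tag{3}
$$
$$
\Big\|\mathbf L(x;\theta,q)-\sum_j\lambda_j\mathbf L(x_{i,j};\theta,q)\Big\|\le\tfrac12\beta\Delta^2\|(\theta,q)\|_1. \tag{4}
$$
In (4), $\Delta\le r/2$, $\sigma_i\not\subset\mathbb B_r$, and $x=\sum_j\lambda_jx_{i,j}\in\sigma_i$ has barycentric coordinates $\lambda_j$.

*Proof.* Truncation changes $F$ and $y$ by $O(|x|^{N-1}(|x|+|u|))$. Also $y$, its truncation, $u$ and $\nabla V_P$ are $O(|x|+|u|)$. Linearity in $\theta$ gives (3).

The simplices in (4) lie in $\{|x|\ge r/2\}$. Choose $\beta$ so that second derivatives of $\mathbf L$ in unit directions are bounded there by $\beta\|(\theta,q)\|_1$. Expand each $\mathbf L(x_{i,j})$ about $x$, as in [1, Lemma 18]. The first order terms cancel in the sum. ∎

## 4 Local Dissipativity Analysis

### 4.1 Storage Function Conditions

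A *level* consists of $N$, $k$, a degree bound $\nu$, a radius $r\le\bar r$, and a triangulation with $\Delta\le r/2$. The unknowns are $\theta$, the vertex values of $W$, scalars $t$ and $\varepsilon\ge0$, and SOS polynomials $\Sigma_0,\Sigma_1$ in $(x,u)$ of degree at most $\nu$. The constraints are
$$
|x|^{4k}\big(\hat L_{V_P}-t\mu\big)=\Sigma_0+(r^2-|x|^2)\Sigma_1,\qquad t\ge\varepsilon+\kappa r\|\theta\|_1, \tag{5a}
$$
$$
W=0\ \text{ on }\sigma_i\qquad\text{if }\sigma_i\subset\mathbb B_r, \tag{5b}
$$
$$
\mathbf L(x_{i,j};\theta,\nabla W_i)\succeq\big(\varepsilon+\tfrac12\beta\Delta^2\|(\theta,\nabla W_i)\|_1\big)I\quad\text{for all }j,\text{ if }\sigma_i\not\subset\mathbb B_r. \tag{5c}
$$
They can be written as finitely many linear matrix inequalities (LMIs), jointly in all unknowns.

**Theorem 4.** If (5) holds, then $V=V_P+W$ is a continuous storage function on $\mathcal X$. If $\varepsilon>0$, it has a margin of order $N$.

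*Proof.* On simplices inside $\mathbb B_r$, (3), (5a) and (5b) give $L_V\ge\varepsilon\mu\ge\varepsilon|x|^N$. On the others, (4) and (5c) give $L_V\ge\varepsilon$.

Along a trajectory, $W(x(t))$ is a continuous selection of finitely many absolutely continuous functions. It is therefore absolutely continuous, and its derivative is almost everywhere $\nabla W_i\cdot\dot x$ for a simplex containing $x(t)$. Integration gives (2). ∎

Suppose also that $\varepsilon>0$, $Q\preceq0$, and the unforced motion from $x_0$ stays in $\mathcal X$. Then $V$ decreases along this motion and $\int|x|^Ndt<\infty$. Hence $V(x_0)\ge V(0)=0$, and no shift of $V$ is needed.

### 4.2 Analysis via Optimization

**Problem 5.** At a given level, minimize a linear function of $(Q,S,R)$ subject to (5) and to prescribed LMI constraints on $(Q,S,R)$.

For the gain, take $Q=-I$, $S=0$, $R=\gamma^2I$ and minimize $\gamma^2$.

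## 5 Solution Guarantees

**Theorem 6.** Let Assumption 2 hold, and let (1) be strictly dissipative on $\mathcal X$. Suppose that one of the following holds.

(a) The data are $\mathcal C^4$ near the origin, every peak is nondegenerate, and the margin has order $N=4$.

(b) The data are $\mathcal C^N$ near the origin, there is at most one peak, it is simple, and the margin has even order $N$.

(c) The data are analytic near the origin, there is at most one peak, and it is simple.

Then there are $k$, $\nu$, $r_1>0$, and in case (c) an even $N$, with the following property. For every $r\le r_1$ and every $\varkappa$, the constraints (5) have a solution with the given supply and $\varepsilon>0$ on all sufficiently fine $\varkappa$-regular triangulations.

In (a), the state is expressed in the linear coordinates of Lemma 9. In (b) and (c), any linear coordinates may be used and $k=0$.

By Theorem 4, the margin hypothesis in each case is necessary for a solution with $\varepsilon>0$. The two theorems also give the following.

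**Corollary 7.** Suppose that a supply rate minimizes the cost in Problem 5 among all admissible supply rates that have a storage function on $\mathcal X$. If it satisfies the hypotheses of Theorem 6, then Problem 5 attains the same minimum at a finite level.

Assumption 2 and strict dissipativity are in force for the rest of this section.

### 5.1 Test Trajectories and the Linearization

Write "mean" for the lower limit of time averages. Since $\Phi$ is bounded, every $V\in\mathcal C^1$ and every trajectory in $\mathcal X$ on $[0,\infty)$ satisfy
$$
\operatorname{mean}(L_V-\alpha)\ge0. \tag{6}
$$

**Lemma 8.** Let $\hat x$ be $\mathcal C^1$ and $\hat u$ continuous on $[0,\infty)$. Suppose that both are uniformly small and that $|\dot{\hat x}-F(\hat x,\hat u)|\le\varrho$ with $\varrho$ small. Then some trajectory in $\mathcal X$ satisfies $|x-\hat x|+|u-\hat u|\le C\varrho$. If $(\hat x,\hat u)$ is periodic, the trajectory can be chosen with the same period.

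*Proof.* Choose $K_s$ with $A+BK_s$ Hurwitz, and set $e=x-\hat x$ and $u=\hat u+K_se$. Then
$$
\dot e=(A+BK_s)e+O\big((|\hat x|+|\hat u|+|e|)|e|\big)+O(\varrho).
$$
A quadratic Lyapunov function gives a forward invariant ellipsoid of size $O(\varrho)$. In the periodic case, apply Brouwer's theorem to the period map. ∎

**Lemma 9.** Suppose that every peak is nondegenerate. There are linear coordinates $x=(\xi,\eta)$ with $\xi\in\mathbb R^d$, an input $v=u-Kx$, and a quadratic form $V_2$ such that, with $\zeta=(\eta,v)$,
$$
\dot\xi=A_c\xi+B_1v+O(2),\qquad\dot\eta=A_s\eta+B_2v+O(2),\qquad L_{V_2}=\zeta^\top M\zeta+O(3). \tag{7}
$$
Here $M\succ0$, $A_s$ is Hurwitz, $A_c$ is skew-symmetric, and $(A_c,B_1)$ is controllable. If there is at most one peak and it is simple, then either $d=0$, or $d=1$ and $A_c=0$, or $d=2$ and $A_c\ne0$.

The proof is in Appendix A.

Let $\mathcal D$ denote differentiation along the rotation $e^{tA_c}$, acting simultaneously on all arguments in $\mathbb R^d$. On polynomials, $\mathcal D$ is skew-adjoint for the Gaussian inner product $\langle\cdot,\cdot\rangle$.

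**Lemma 10.** Let $\mathcal P$ be a finite-dimensional, $\mathcal D$-invariant space of polynomials. For vectors $g,b,p$ with entries in $\mathcal P$, the equations
$$
\mathcal D\eta=A_s\eta+B_2v+g,\qquad 2M\zeta+b=\begin{bmatrix}\mathcal D\lambda+A_s^\top\lambda\\B_1^\top p+B_2^\top\lambda\end{bmatrix} \tag{8}
$$
have a unique solution $(\zeta,\lambda)$ with entries in $\mathcal P$. If $g=0$, $b=0$ and $B_1^\top p\ne0$, then $\langle p,B_1v\rangle>0$.

*Proof.* The operators $\mathcal D-A_s$ and $\mathcal D+A_s^\top$ are invertible, since $\mathcal D$ has imaginary spectrum and commutes with constant matrices. Equations (8) are the Lagrange conditions for minimizing the strictly convex function $\langle\zeta,M\zeta\rangle+\langle b,\zeta\rangle-\langle p,B_1v\rangle$ subject to the first equation. This gives existence and uniqueness.

If $g=0$ and $b=0$, pairing the second equation with $\zeta$ gives $\langle p,B_1v\rangle=2\langle\zeta,M\zeta\rangle$. If $\zeta=0$, then $\lambda=0$ and $B_1^\top p=0$. ∎

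### 5.2 The Storage Function Away from the Origin

We use the least action construction from weak KAM theory [17].

**Lemma 11.** Let $\mathcal O\subset\mathbb R^n$ be open and connected, let $\mathcal L$ be continuous on $\mathcal O\times\mathbb R^n$, and let $\emptyset\ne\mathcal Z\subset\mathcal O$. Suppose that $\int\mathcal L(x,\dot x)dt\ge0$ for every Lipschitz curve in $\mathcal O$ with both ends in $\mathcal Z$. Then there is a locally Lipschitz $W_0$ that vanishes on $\mathcal Z$ and satisfies $\nabla W_0(x)\cdot q\le\mathcal L(x,q)$ for almost all $x$ and all $q$.

*Proof.* Let $W_0(x)$ be the infimum of the action over curves from $\mathcal Z$ to $x$. It is finite because $x$ can be joined back to $\mathcal Z$, and it vanishes on $\mathcal Z$. Appending a segment gives $W_0(x+tq)-W_0(x)\le\int_0^t\mathcal L(x+sq,q)\,ds$. This implies both remaining claims. ∎

The next theorem extends a strict local storage function to all of $\mathcal X$. The two margins need not be related.

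**Theorem 12.** Let $V_P\in\mathcal C^1(\mathbb R^n)$ satisfy $L_{V_P}\ge c|x|^N$ on $\mathbb B_{r_0}\times\mathbb R^m$, where $\mathbb B_{r_0}\subset\mathcal X$. Then there is a smooth $\bar W$, vanishing near the origin, such that $L_{V_P+\bar W}>0$ on $(\mathcal X\setminus\{0\})\times\mathbb R^m$.

*Proof.* Write $L=L_{V_P}$. Decrease $\alpha$ so that $L\ge\alpha$ on $\mathbb B_{r_0}\times\mathbb R^m$, and extend it continuously to $\mathbb R^n$. Take a small, bounded, connected open neighborhood $\mathcal O$ of $\mathcal X$ on whose closure $L-\alpha/2\ge c|u|^2-C$. Put $Z=\Phi-V_P$ and $\alpha_s=\min\{\alpha(x):x\in\mathcal X,\ |x|\ge s\}$. Every trajectory in $\mathcal X$ satisfies
$$
\mathcal A:=\int_0^T(L-\alpha/2)\,dt\ge Z(x(T))-Z(x(0))+\tfrac12\int_0^T\alpha\,dt. \tag{9}
$$

*Step 1: excursions have positive cost.* Suppose that a trajectory starts in $\mathbb B_{r_0/2}$, reaches $|x|\ge r_0$, and has $\mathcal A\le0$. Let $\tau$ be the time it spends outside $\mathbb B_{r_0/2}$. The integrand of $\mathcal A$ is nonnegative inside this ball, so $\int|u|^2\le C\tau$ over the time outside. Over that time, $r_0/2\le\int|\dot x|\le C\tau$. Thus $\tau\ge\tau_0$ for a fixed $\tau_0>0$.

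Choose $\rho<r_0/2$ so that the oscillation of $Z$ on $\mathbb B_\rho$ is less than $\tau_0\alpha_{r_0/2}/2$. Then choose $T_0$ with $T_0\alpha_\rho/2>2\sup|Z|$. By (9), $\mathcal A>0$ for trajectories in $\mathcal X$ of either of two types:

- (I) duration at most $T_0$, both ends in $\mathbb B_\rho$, and reaching $|x|\ge r_0$;
- (II) duration in $[T_0,2T_0]$, and staying in $|x|\ge\rho$.

*Step 2: relaxation.* On $\mathcal O\times\mathbb R^n$, define the continuous functions
$$
\mathcal L_j(x,q)=\min_u\big\{L(x,u)-\tfrac12\alpha(x)+j|q-F(x,u)|^2\big\}+j\operatorname{dist}(x,\mathcal X).
$$
We claim that, for large $j$, all Lipschitz curves in $\mathcal O$ of types I and II have positive $\mathcal L_j$-action.

Otherwise, take offending curves $x_j$ of one type, with $j\to\infty$ and minimizing inputs $u_j$. The $u_j$ are bounded in $L^2$. Also $\dot x_j-F(x_j,u_j)\to0$ in $L^2$ and $\int\operatorname{dist}(x_j,\mathcal X)\to0$. Hence the $x_j$ are bounded in $H^1$, and their durations are bounded away from zero.

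Rescale time to a common interval and pass to a subsequence. The durations converge, $x_j\to x$ uniformly, and $u_j\rightharpoonup u$. Since $F$ is affine in $u$, the limit is a trajectory in $\mathcal X$ of the same type. Since $L$ is convex in $u$, it has $\mathcal A\le0$. This contradicts Step 1.

Fix such a $j$, and consider a Lipschitz curve in $\mathcal O$ with both ends in $\mathbb B_\rho$. Finitely many of its excursions from $\mathbb B_\rho$ reach $|x|\ge r_0$. Each is of type I or splits into pieces of type II. The rest of the curve lies in $\mathbb B_{r_0}$, where $\mathcal L_j\ge0$. Lemma 11 therefore gives $W_0$ vanishing on $\mathbb B_\rho$.

*Step 3: smoothing.* The function $\mathcal H(x,p)=\max_u\{p\cdot F-L\}$ is continuous and convex in $p$. Almost everywhere,
$$
\mathcal H(x,\nabla W_0)\le-\alpha/2+j\operatorname{dist}(x,\mathcal X).
$$
By Jensen's inequality, a mollification $\bar W$ of $W_0$ satisfies $\mathcal H(x,\nabla\bar W)\le-\alpha/2+o(1)$ uniformly on $\mathcal X$ as the mollifier shrinks. For a small mollifier this is negative on $\mathcal X\setminus\mathbb B_{\rho/2}$, and $\bar W=0$ on $\mathbb B_{\rho/2}$. On that ball the hypothesis on $V_P$ applies. ∎

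### 5.3 The Storage Function near the Origin

Let $N'\le N$ be positive and even, and let $\tilde\zeta=\zeta-\zeta^*(x)$, where $\zeta^*$ has entries in $\mathcal R_{\ge2}$. Define $\mathcal N$ as the linear span of
$$
\tilde\zeta_i\tilde\zeta_j\,\mathcal R_{\ge1},\qquad\tilde\zeta_i\,\mathcal R_{\ge N'/2+1},\qquad\mathcal R_{\ge N'+1}.
$$
We say that $V_P\in\mathcal R_2+\dots+\mathcal R_N$ is in *positive normal form* if, for some such $N'$ and $\zeta^*$, and some $c>0$,
$$
\hat L_{V_P}=c\big(|\tilde\zeta|^2+|x|^{N'}\big)+(\text{a sum of squares in }\mathcal R[u])+(\text{an element of }\mathcal N). \tag{10}
$$
The form is *polynomial* if no denominators occur. If $d=0$, then $V_2$ is in polynomial positive normal form with $N'=2$ and $\zeta^*=0$, by (7).

**Lemma 13.** If $V_P$ is in positive normal form, there are $k$, $\nu$ and $t>0$ such that the identity in (5a) is solvable for all small $r$. In the polynomial case, one can take $k=0$.

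*Proof.* Let $\mathcal M_r$ be the set of all $\Sigma_0+(r^2-|x|^2)\Sigma_1$, with $\Sigma_0,\Sigma_1$ sums of squares in $\mathcal R[u]$. It is closed under sums and products. For $r\le1$ it contains $r^2-x_i^2$, $1-x_i^2$ and $1-(x_ax_b/|x|^2)^2$.

Let $g$ be a product of generators of $\mathcal R$. The identity
$$
a^2b^2-g_1^2g_2^2=a^2(b^2-g_2^2)+g_2^2(a^2-g_1^2)
$$
shows that $s^2-g^2\in\mathcal M_r$ for $s=1$, and also for $s=r$ if $g\in\mathcal R_{\ge1}$. Consequently, for any $a,b\in\mathcal R[u]$,
$$
s(a^2+b^2)\pm2gab=s^{-1}\big[(sa\pm gb)^2+(s^2-g^2)b^2\big]\in\mathcal M_r. \tag{11}
$$

Let $\mathbf m$ list $\tilde\zeta$ and all ordered products of $N'/2$ coordinates of $x$. Then $|\mathbf m|^2=|\tilde\zeta|^2+|x|^{N'}$. An element $E$ of $\mathcal N$ is a quadratic form in $\mathbf m$ with coefficients in $\mathcal R_{\ge1}$. Since $u$ differs from the last block of $\tilde\zeta$ by a vector over $\mathcal R_{\ge1}$, the weight $\mu$ is a quadratic form in $\mathbf m$ with coefficients in $\mathcal R$.

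By (11), both $Cr|\mathbf m|^2+E$ and $C|\mathbf m|^2-\mu$ lie in $\mathcal M_r$, with $C$ independent of $r$. Taking $t$ and $r$ at most $c/(2C)$ gives $\hat L_{V_P}-t\mu\in\mathcal M_r$. Multiplication by $|x|^{4k}$ clears all denominators for large $k$. An identity for one radius gives one for every smaller radius with the same degrees. ∎

**Theorem 14.** In case (a) of Theorem 6, some $V_P$ is in positive normal form.

*Proof.* We may assume $d\ge1$. Use the coordinates of Lemma 9, so that $|x|^2=|\xi|^2+|\eta|^2$, and let $\alpha=\varepsilon_0|x|^4$.

Let $\mathbb T$ be the closure of $\{e^{tA_c}\}$. Brackets $[\cdot]$ denote the average over $\mathbb T$. Every polynomial $g$ differs from $[g]$ by $\mathcal D$ of a polynomial. Similarly, every polynomial map $Y$ into $\mathbb R^d$ is $\bar Y+(\mathcal D-A_c)a$, where $\bar Y$ is its equivariant average and $a$ is polynomial. These decompositions preserve homogeneity.

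*Step 1: the cubic terms.* Add a cubic form in $\xi$ to $V_2$ to obtain $V^0$, such that the cubic part $c_3(\xi)$ of $\hat L_{V^0}$ at $\zeta=0$ is invariant. Apply Lemma 8 to $(\hat\xi,\hat\zeta)=(\delta e^{tA_c}\xi,0)$, whose defect is $O(\delta^2)$. Then (6) gives $\delta^3c_3(\xi)+O(\delta^4)\ge0$. Since $c_3$ is odd, it vanishes.

Give $\xi$ weight one and $\zeta$ weight two. Then
$$
\hat L_{V^0}=\zeta^\top M\zeta+b(\xi)\cdot\zeta+c_4(\xi)+(\text{weight}\ge5),
$$
$$
\hat F=\big(A_c\xi+B_1v+f_1(\xi),\ A_s\eta+B_2v+f_2(\xi)\big)+(\text{weight}\ge3).
$$
Here $b,f_1,f_2$ are quadratic and $c_4$ is quartic.

*Step 2: an averaged Hamiltonian.* Introduce a variable $p\in\mathbb R^d$ of weight two. Solve (8) with $g=f_2$ among polynomials in $(\xi,p)$ of weight two, and call the solution $\zeta^\circ=(\eta^\circ,v^\circ)$, $\lambda^\circ$. Set
$$
Y=B_1v^\circ+f_1=\bar Y+(\mathcal D-A_c)a,\qquad\Lambda=\zeta^{\circ\top}M\zeta^\circ+b\cdot\zeta^\circ+c_4 .
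$$

Multiply the second equation of (8) by $\zeta^\circ(0,p')$ and average over $\mathbb T$. By the first equation, the terms containing $\lambda^\circ$ add up to $\mathcal D\big(\lambda^\circ(\xi,p)\cdot\eta^\circ(0,p')\big)$, whose average is zero. Hence
$$
\big[(2M\zeta^\circ(\xi,p)+b(\xi))\cdot\zeta^\circ(0,p')\big]=p\cdot\bar Y(0,p').
$$
Define the symmetric matrix $\Gamma$ by $p^\top\Gamma p=[\zeta^\circ(0,p)^\top M\zeta^\circ(0,p)]$. Setting first $\xi=0$ and then $p=0$ in the last identity gives
$$
\bar Y=2\Gamma p+a_0(\xi),\qquad[\Lambda]=p^\top\Gamma p+U(\xi),
$$
with $a_0$ quadratic and $U$ quartic. Define the $\mathbb T$-invariant function
$$
H(\xi,p)=p\cdot\bar Y-[\Lambda]=p^\top\Gamma p+p\cdot a_0(\xi)-U(\xi).
$$

We have $\Gamma\succ0$. Indeed, if $p^\top\Gamma p=0$, then $\zeta^\circ(0,e^{tA_c}p)\equiv0$. So $\lambda^\circ(0,e^{tA_c}p)$ is a bounded solution of $\dot\lambda=-A_s^\top\lambda$ and must vanish. Then $B_1^\top e^{tA_c}p\equiv0$, and controllability gives $p=0$.

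*Step 3: slow closed curves.* Let $z(\tau)$ be a smooth periodic curve in $\mathbb R^d$. Put $p=(2\Gamma)^{-1}(z'-a_0(z))$, so that $z'=\bar Y(z,p)$. Define
$$
\Xi(t)=e^{tA_c}z(\delta t),\quad\Upsilon(t)=e^{tA_c}p(\delta t),\quad\hat\xi=\delta\Xi+\delta^2a(\Xi,\Upsilon),\quad\hat\zeta=\delta^2\zeta^\circ(\Xi,\Upsilon).
$$
Equivariance gives $\dot\Xi=A_c\Xi+\delta\bar Y(\Xi,\Upsilon)$. For any polynomial $g$, we have $\frac d{dt}g(\Xi,\Upsilon)=(\mathcal Dg)(\Xi,\Upsilon)+O(\delta)$. By the definition of $a$ and the first equation of (8), the defect of $(\hat\xi,\hat\zeta)$ is $O(\delta^3)$.

Along the trajectory supplied by Lemma 8,
$$
L_{V^0}-\alpha=\delta^4\big(\Lambda(\Xi,\Upsilon)-\varepsilon_0|z|^4\big)+O(\delta^5).
$$
The difference $\Lambda-[\Lambda]$ lies in the range of $\mathcal D$, so its time average is $O(\delta)$. Letting $\delta\to0$ in (6) gives $\oint\mathcal L(z,z')\,d\tau\ge0$, where
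$$
\mathcal L(z,q)=\tfrac14(q-a_0(z))^\top\Gamma^{-1}(q-a_0(z))+U(z)-\varepsilon_0|z|^4 .
$$
By density in $H^1$, this holds for all closed Lipschitz curves. Apply Lemma 11 with $\mathcal Z=\{0\}$ and maximize over $q$. This gives a locally Lipschitz $\varphi$ with $\varphi(0)=0$ and
$$
H(\xi,\nabla\varphi(\xi))\le-\varepsilon_0|\xi|^4\quad\text{almost everywhere}. \tag{12}
$$

*Step 4: a rational solution.* The set of such functions $\varphi$ is convex. Its members satisfy $|\nabla\varphi|\le C|\xi|^2$ because $\Gamma\succ0$. It is compact for locally uniform convergence, since the convex constraint (12) survives weak convergence of gradients.

The commuting linear maps $\varphi\mapsto s^{-3}\varphi(s\,\cdot)$, $s\in\mathbb R\setminus\{0\}$, preserve this set. By the Markov–Kakutani theorem they have a common fixed point. So we may take $\varphi$ odd and homogeneous of degree three.

If $d=1$, it is now a cubic form. Otherwise, average $\varphi(\mathsf g\xi)$ against a smooth density on $SO(d)$ concentrated near the identity. The result is smooth off the origin and, by convexity, satisfies (12) with $\varepsilon_0/2$.

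Approximate this function in $\mathcal C^1$ on the unit sphere by an odd polynomial, and extend the polynomial homogeneously with degree three. Finally, average over $\mathbb T$. We obtain an invariant function $\varphi=P_0(\xi)/|\xi|^{2l}$, with $P_0$ a form, that satisfies (12) with $\varepsilon_0/4$.

Reznick's theorem [20] says that a positive definite form times any sufficiently high power of $|\xi|^2$ is SOS. Therefore
$$
-H(\xi,\nabla\varphi)=c|\xi|^4+\sum_ig_i(\xi)^2, \tag{13}
$$
where each $g_i$ is homogeneous of degree two and is a form divided by a power of $|\xi|^2$.

*Step 5: the storage function.* Equations (8) give
$$
c_4-p\cdot f_1-\lambda^\circ\!\cdot f_2-\zeta^{\circ\top}M\zeta^\circ=\Lambda-p\cdot Y-\mathcal D(\lambda^\circ\!\cdot\eta^\circ).
$$
The average of the right side is $-H$. So both sides equal $-H+\mathcal D\chi^\circ$ for a polynomial $\chi^\circ$ of weight four.

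Substitute $p=\nabla\varphi(\xi)$ in $\zeta^\circ,\lambda^\circ,\chi^\circ$, and call the results $\zeta^*,\lambda,\chi$. This substitution commutes with $\mathcal D$ because $\nabla\varphi$ is equivariant. Extend $\varphi,\zeta^*,\lambda,\chi,g_i$ to elements of $\mathcal R$ by replacing $|\xi|^2$ with $|x|^2$ in their denominators. The extensions are even in $\eta$. Define
$$
V_P=V^0+\varphi+\eta\cdot\lambda+\chi\in\mathcal R_2+\mathcal R_3+\mathcal R_4 .
$$

Let $L_3$ and $L_4$ be the parts of $\hat L_{V_P}$ of total degrees three and four in $(x,v)$. At $\zeta=0$,
$$
L_3=-\mathcal D\varphi=0,\qquad\partial_\zeta L_3=b-\begin{bmatrix}\mathcal D\lambda+A_s^\top\lambda\\B_1^\top\nabla\varphi+B_2^\top\lambda\end{bmatrix}=-2M\zeta^*,
$$
$$
L_4=c_4-\nabla\varphi\cdot f_1-\lambda\cdot f_2-\mathcal D\chi=\zeta^{*\top}M\zeta^*-H(\xi,\nabla\varphi).
$$

Consider $E=\hat L_{V_P}-\tilde\zeta^\top M\tilde\zeta-c|x|^4-\sum_ig_i^2$, which has degree at most two in $v$. It has no part of total degree two. Its part of degree three vanishes to second order on $\zeta=0$. By (13), its part of degree four vanishes on $\zeta=0$.

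Factoring the numerators shows that $E$ lies in the span of $\zeta_i\zeta_j\mathcal R_{\ge1}$, $\zeta_i\mathcal R_{\ge3}$ and $\mathcal R_{\ge5}$. Substituting $\zeta=\tilde\zeta+\zeta^*$ gives $E\in\mathcal N$ with $N'=4$. Since $M\succ0$, this proves (10). ∎

**Theorem 15.** In cases (b) and (c) of Theorem 6, some $V_P$ is in polynomial positive normal form. In case (c), this holds for a suitable even $N$.

*Proof.* We may assume $d\in\{1,2\}$.

*Step 1: a formal family of oscillations.* For each $j\ge1$ we construct:

- a polynomial $V$, equal to $V_2$ plus terms of degrees $3,\dots,j+1$;
- a polynomial map $s\mapsto(\xi(s),\zeta(s))=(s,0)+O(|s|^2)$ on $\mathbb R^d$;
- polynomials $\vartheta$ and $U$ with $\vartheta(0)=1$, $U=O(|s|^3)$ and $\mathcal DU=0$.

Along the map, these will satisfy
$$
Dx(s)\,\vartheta(|s|^2)A_cs-\hat F=O(|s|^{j+1}),\qquad\partial_\zeta\hat L_V=O(|s|^{j+1}),\qquad\hat L_V-U=O(|s|^{j+2}). \tag{14}
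$$
For $j=1$, take $V_2$, the map $(s,0)$, $\vartheta=1$ and $U=0$.

To pass from $j-1$ to $j$, add forms $a$ and $\zeta'=(\eta',v')$ of degree $j$ to the map. Add $\varphi(\xi)+\eta\cdot\lambda(\xi)$ to $V$, where $\varphi$ and $\lambda$ are forms of degrees $j+1$ and $j$. Add an invariant form $U'$ of degree $j+1$ to $U$. If $d=2$ and $j$ is odd, add $\rho|s|^{j-1}$ to $\vartheta$; otherwise put $\rho=0$.

The gradient of $\hat L_V$ is $O(|s|^2)$ along the map, so changing the map alters $\hat L_V$ only by $O(|s|^{j+2})$. The leading errors in (14) therefore cancel if $(\zeta',\lambda)$ solves (8) with $p=\nabla\varphi$, and
$$
\mathcal D\varphi+U'=g_0,\qquad(\mathcal D-A_c)a+\rho|s|^{j-1}A_cs=B_1v'+g_1. \tag{15}
$$
The forms $g,b,g_0,g_1$ are known from the previous step.

The first equation in (15) is solvable. It determines $\varphi$ up to a multiple of $\pi$, where $\pi=s^{j+1}$ if $d=1$, and $\pi=|s|^{j+1}$ if $d=2$ and $j$ is odd. In these cases, the kernel of the skew-adjoint operator $\mathcal D-A_c$ is spanned by the orthogonal fields $\nabla\pi$ and $|s|^{j-1}A_cs$. So the second equation is solvable exactly when $\langle\nabla\pi,B_1v'+g_1\rangle=0$.

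Since $B_1\ne0$, we have $B_1^\top\nabla\pi\ne0$. By Lemma 10, the last pairing is an affine function of the free multiple of $\pi$ with positive slope. It can thus be made zero. In the remaining case, where $d=2$ and $j$ is even, $\mathcal D-A_c$ is invertible. This completes the induction.

*Step 2: the sign of $U$.* Take $j=N-1$ and $V_P=V$. Solutions of $\dot s=\vartheta(|s|^2)A_cs$ are periodic or constant, and they preserve $|s|$ and $U$. Their images under the map have defect $O(|s|^N)$. Lemma 8, (3) and (14) give periodic trajectories whose mean supply is $U(s)+O(|s|^{N+1})$. In case (b), (6) yields
$$
U(s)\ge c|s|^N-C|s|^{N+1}\quad\text{for small }s. \tag{16}
$$
In case (c), Appendix B proves (16) for a suitable $N$.

Now $U=O(|s|^3)$ is a polynomial in $s$ if $d=1$, and in $|s|^2$ if $d=2$. Hence its lowest term is $c'|s|^{N'}$, with $c'>0$ and $N'$ even, $4\le N'\le N$.

*Step 3: the normal form.* Invert $\xi(s)$ to order $N-1$. This gives a polynomial $\zeta^*(\xi)=O(|\xi|^2)$ with $\zeta^*(\xi(s))=\zeta(s)+O(|s|^N)$.

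Expand $\hat L_{V_P}$ in $(\xi,\tilde\zeta)$. By (14), the term free of $\tilde\zeta$ is $c'|\xi|^{N'}+O(|\xi|^{N'+1})$, and the term linear in $\tilde\zeta$ has coefficients $O(|\xi|^N)$. Since $\hat L_{V_P}$ is at most quadratic in the input, it follows that
$$
\hat L_{V_P}-\tilde\zeta^\top M\tilde\zeta-c'|\xi|^{N'}\in\mathcal N .
$$
Put $q=|\xi|^2+|\eta|^2$. Because $N'\ge4$, we have $q^{N'/2}-|\xi|^{N'}\in\mathcal N$. Finally, $q^{N'/2}-c|x|^{N'}$ is SOS for small $c$, in any linear coordinates. This proves (10). ∎

### 5.4 Combining the Two Parts

*Proof of Theorem 6.* Theorems 14 and 15 and Lemma 13 give $\theta,k,\nu,t$ for which the identity in (5a) is solvable for all small $r$. By (3), $L_{V_P}\ge(t/2)|x|^N$ for $x$ near the origin and all $u$. Theorem 12 gives $\bar W$.

Choose $r_1$ so small that the identity is solvable for $r\le r_1$, that $\bar W=0$ on $\mathbb B_{r_1}$, and that $\kappa r_1\|\theta\|_1\le t/2$. Fix $r\le r_1$.

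Since $L_{V_P+\bar W}>0$ and $\bar R\succ0$, a Schur complement gives $\mathbf L(x;\theta,\nabla\bar W(x))\succ0$ for $x\ne0$. By compactness, this matrix is at least $2\varepsilon I$ on $\mathcal X\cap\{|x|\ge r/2\}$, for some $\varepsilon\in(0,t/2]$.

Let $W$ be the CPA interpolant of $\bar W$. Then (5a) and (5b) hold. Also $\nabla W_i-\nabla\bar W(x_{i,j})=O(\Delta)$, and the error term in (5c) is $O(\Delta^2)$. So (5c) holds for small $\Delta$. ∎

## 6 Examples

All three examples use the supply $|u|^2-|y|^2$, and their linearizations have $\mathcal H_\infty$ norm one. The frequency inequality in Appendix A shows that no smaller gain admits a storage function.

### 6.1 A Three-Dimensional Polynomial System

On $\mathcal X=[-\frac12,\frac12]^3$, consider
$$
\dot x_1=-x_1-x_3+x_2-x_3x_2^2,\quad\dot x_2=-x_2x_3^2-x_2+u,\quad\dot x_3=\tfrac12(x_1-x_3),\quad y=x_2 .
$$
The bound reported for this system in [1] is $1.65$, using $24{,}576$ simplices. The only peak is $\omega=0$, and it is simple.

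Put $v=u-x_2$, $e_1=x_1-x_2/2$, $e_3=x_3-x_2/2$ and $E=e_1^2+2e_3^2$. Then $L_{x_2^2}=v^2+2x_2^2x_3^2$, and on $\mathcal X$,
$$
\dot E=-2e_1^2-2e_3^2-2e_1x_3x_2^2-(e_1+2e_3)\dot x_2\le-e_1^2-e_3^2+C(v^2+x_2^2x_3^2).
$$
Also $x_2^4\le8x_2^2x_3^2+2e_3^2$ on $\mathcal X$. Thus $x_2^2+cE$ has a margin of order four for small $c$. By Corollary 7, Problem 5 returns the gain $1$ exactly at a finite level.

### 6.2 A Pendulum with Nonlinear Damping

Let
$$
\dot x_1=x_2,\qquad\dot x_2=-\sin x_1-x_2+ax_1^2x_2-bx_2^3+u,\qquad y=x_2 .
$$
The only peak is $\omega=1$, and it is simple. Put $v=u-x_2$, $c_0=(3b-a)/4$ and
$$
V=2(1-\cos x_1)+x_2^2+c_0x_1^3x_2+(2b-c_0)x_1x_2^3 .
$$
Then $L_V=v^2+c_0|x|^4+O(|x|^3|v|+|x|^6)$. If $3b>a$, Corollary 7 certifies the exact gain $1$ on every sufficiently small $\mathcal X$.

No storage function that is a quadratic form near the origin, as in [1], can do this. The linearized inequality forces the form to be $|x|^2$. At $v=0$,
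$$
L_{|x|^2}=-\tfrac13x_1^3x_2-2ax_1^2x_2^2+2bx_2^4+O(|x|^6),
$$
which is negative near the origin on the line $x_2=sx_1$ for small $s>0$.

### 6.3 Order Four Is Sharp

**Theorem 16.** There is a polynomial system with $n=m=4$ that satisfies Assumption 2, whose only peak is nondegenerate, and which has these properties.

1. It is strictly dissipative with margin $|x|^6$ on every sufficiently small $\mathcal X$.
2. It has no semialgebraic storage function on any neighborhood of the origin. In particular, (5) is infeasible for this supply at every level.

A perturbation of its output, with the same linearization, has a margin of order four on small $\mathcal X$ and no $\mathcal C^3$ storage function near the origin.

*Proof.* Let $\lambda_0$ be the lowest $2\pi$-periodic eigenvalue of Mathieu's equation $Y''=(\cos\tau-\lambda_0)Y$. Its eigenfunction $Y$ can be taken positive [22]. The function $p=Y'/Y$ satisfies
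$$
p'+p^2=\cos\tau-\lambda_0. \tag{17}
$$
For a large constant $K_*$, set
$$
a=(-x_2x_3,\,x_1x_3,\,0,\,0),\qquad\Theta=x_1^2+x_2^2-x_3^2,\qquad U=(x_1x_3-\lambda_0x_3^2)x_4^2+K_*(\Theta^2+x_4^4).
$$
Let $h_3=-\nabla U/8$ and $h_5=-\nabla(|h_3|^2+2|x|^6)/12$. The system is
$$
\dot x=-x+a(x)+u,\qquad y=x+h_3(x)+h_5(x).
$$
Its Hamiltonian matrix satisfies $\mathbf H^2=0$, so the only peak is $\omega=0$ and it is nondegenerate. Put $v=u-x$. Euler's identity and $x\cdot a=0$ give
$$
\dot x=a+v,\qquad L_{|x|^2}=|v|^2+U+2|x|^6+O(|x|^8). \tag{18}
$$

*The margin.* Choose $\mathfrak p$ on $\mathbb R^3$, smooth off the origin and positively homogeneous of degree one, with $\mathfrak p(s\cos\tau,s\sin\tau,s)=s\,p(\tau)$ for all real $s$. By (17), the function $a\cdot\nabla\mathfrak p+\mathfrak p^2-(x_1x_3-\lambda_0x_3^2)$ vanishes on the cone $\Theta=0$. It is homogeneous of degree two, so it is $O(|\Theta|)$.

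The locally Lipschitz function $\psi=\mathfrak p\,x_4^2$ therefore satisfies, almost everywhere,
$$
\nabla\psi\cdot a+\tfrac14|\nabla\psi|^2\le(x_1x_3-\lambda_0x_3^2)x_4^2+C|\Theta|x_4^2+Cx_4^4\le U
$$
for large $K_*$. Mollifying $\psi$ and passing to the limit shows that $|x|^2+\psi$ has margin $|x|^6$ near the origin.

*Every storage function determines $p$.* Let $|x|^2+\varphi$ be any storage function near the origin. For a smooth $s(\tau)$, the curve
$$
x=(\delta\cos\tau,\ \delta\sin\tau,\ \delta,\ \delta^{3/2}s(\tau)),\qquad\tau=\delta t,
$$
is a trajectory with $v=(0,0,0,\delta^{5/2}s')$. Write $s=gY$. By (17) and (18), the increase of $\varphi$ over a fixed $\tau$-interval is at most
$$
\delta^4\!\int\big(s'^2+(\cos\tau-\lambda_0)s^2\big)d\tau+O(\delta^5)=\delta^4\!\int\big(Y^2g'^2+(ps^2)'\big)d\tau+O(\delta^5).
$$
Fix $\tau_1\in[0,2\pi)$. Let $g$ pass linearly from $0$ at $\tau=0$ to $1/Y(\tau_1)$ at $\tau=\tau_1+2\pi j$. Then $\int Y^2g'^2=O(1/j)$. Similarly, let $g$ pass from $1/Y(\tau_1)$ at $\tau_1$ to $0$ at $2\pi j$. Sending $\delta\to0$ and then $j\to\infty$ in these two bounds gives
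$$
p(\tau_1)=\lim_{\delta\downarrow0}\delta^{-4}\big\{\varphi(\delta\cos\tau_1,\delta\sin\tau_1,\delta,\delta^{3/2})-\varphi(\delta,0,\delta,0)\big\}.
$$

If $\varphi$ is semialgebraic, the Tarski–Seidenberg theorem makes $p$ a semialgebraic function on the circle. Then $p$ satisfies a nontrivial polynomial relation with $z=e^{i\tau}$ on an arc.

Since $Y$ is entire and periodic, $p=\mathsf q(z)$ with $\mathsf q$ meromorphic on $\mathbb C\setminus\{0\}$. The polynomial relation extends to this domain and limits the growth of $\mathsf q$ at $0$ and $\infty$. So $\mathsf q$ is rational. Equation (17) becomes
$$
iz\,\mathsf q'+\mathsf q^2=\tfrac12(z+z^{-1})-\lambda_0 .
$$
At infinity, the left side is bounded or has a pole of even order, while the right side has a simple pole. This contradiction proves the second property.

*The perturbation.* Subtract $\epsilon|x|^2x$ from the output, with $\epsilon>0$. This adds $2\epsilon|x|^4+O(|x|^6)$ to $L_{|x|^2}$, and so gives a margin of order four.

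If $|x|^2+\varphi$ is a $\mathcal C^3$ storage function, then $\nabla\varphi\cdot a+\frac14|\nabla\varphi|^2\le U+2\epsilon|x|^4+O(|x|^6)$. Hence $\nabla\varphi=O(|x|^2)$, and the cubic Taylor part $\varphi_\epsilon$ satisfies the same inequality without the remainder.

Suppose that this happens for a sequence $\epsilon\to0$. The forms $\varphi_\epsilon$ are bounded, and any limit $\varphi_0$ gives a polynomial storage function $|x|^2+\varphi_0$ for the unperturbed system near the origin. We have shown that this is impossible. ∎

## 7 Conclusion

Under Assumption 2, a finite semidefinite program can certify dissipativity even when the linearization has no reserve. With nondegenerate peaks, a quartic margin suffices and a margin of order six need not. With one simple peak, any finite order suffices for smooth data, and any positive definite margin suffices for analytic data.

The results give no bound on the level required. They do not cover singular $\bar R$ or peaks with Jordan blocks larger than two. They also do not give exact attainment when there are lossless oscillations, as for the unmodified pendulum of [1] at gain one.

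## Appendix A: Proof of Lemma 9

Suppose that $i\omega\bar x=A\bar x+B\bar u$ with $\omega\ne0$. Apply Lemma 8 and (6) to $\delta\operatorname{Re}\big((\bar x,\bar u)e^{i\omega t}\big)$, and let $\delta\to0$. This shows that the Hermitian extension of $\ell_2$ is nonnegative at $(\bar x,\bar u)$. The argument uses only a bounded storage function.

For controllable $(A,B)$ and $R_0\succ0$, this frequency inequality implies that
$$
A_0^\top\Pi+\Pi A_0-\Pi\Gamma_0\Pi+Q_1=0
$$
has a symmetric solution for which $A_K=A_0-\Gamma_0\Pi$ has its spectrum in the closed left half-plane [3].

In the stabilizable case, apply this result to the controllable block of the Kalman decomposition. The off-diagonal block of $\Pi$ then solves a Sylvester equation, and the last block solves a Lyapunov equation. Both are solvable because the uncontrollable block is Hurwitz.

With $K=-R_0^{-1}(B^\top\Pi+S_0^\top)$, we have $A_K=A+BK$ and
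$$
\ell_2+2x^\top\Pi(Ax+Bu)=v^\top R_0v .
$$
Split $A_K=\operatorname{diag}(A_c,A_s)$ into its imaginary and Hurwitz parts. Stabilizability makes $(A_c,B_1)$ controllable. Let $A_s^\top\Pi_s+\Pi_sA_s=-I$, and put $V_2=-x^\top\Pi x+c\,\eta^\top\Pi_s\eta$. The quadratic part of $L_{V_2}$ is
$$
v^\top R_0v+c|\eta|^2-2c\,\eta^\top\Pi_sB_2v,
$$
which is positive definite in $\zeta$ for small $c$.

The matrix $\mathbf H$ is similar to $\begin{bmatrix}A_K&-\Gamma_0\\0&-A_K^\top\end{bmatrix}$. So the algebraic multiplicity of $i\omega$ for $\mathbf H$ is twice that for $A_K$.

If $(x,p)$ is an eigenvector of this block matrix at $i\omega$, then $p^*(A_K-i\omega I)=0$ and $(A_K-i\omega I)x=\Gamma_0p$. Hence $p^*\Gamma_0p=0$, so $B^\top p=0$, and stabilizability gives $p=0$. The two geometric multiplicities therefore agree.

If the Jordan blocks of $\mathbf H$ at $i\omega$ have size at most two, it follows that $i\omega$ is semisimple for $A_K$. A real change of basis now makes $A_c$ skew-symmetric. A simple peak is a simple eigenvalue of $A_c$, which gives the last statement. ∎

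## Appendix B: The Analytic Case

We prove (16) in case (c). Let $\Omega_0$ be the peak frequency if $d=2$, and let $\Omega_0=1$ if $d=1$. Take $K_s$ from Lemma 8.

For small $a\in L^2(\mathbb R/2\pi\mathbb Z;\mathbb R^m)$ and $\Omega$ near $\Omega_0$, the equation $\Omega x'=F(x,K_sx+a)$ has a unique small periodic solution in $H^1$. By the analytic implicit function theorem, it depends analytically on $(a,\Omega)$ and satisfies $\|x\|_\infty\le C\|a\|$. Here we use that $H^1$ is a Banach algebra and that $F$ is affine in $u$.

The mean supply $\mathcal J(a,\Omega)$ along this solution is analytic and is $O(\|a\|^2)$. It is positive for $a\ne0$. If $x\not\equiv0$, this follows from (6). If $x\equiv0$, it follows from $R_0\succ0$.

The quadratic part of $\mathcal J(\cdot,\Omega_0)$ is nonnegative, and it is a compact perturbation of the mean of $a^\top R_0a$. So its kernel $\mathcal K$ is finite-dimensional, and it is coercive on $\mathcal K^\perp$.

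Write $a=a_0+a_\perp$ accordingly. Local minimization over $a_\perp$ gives an analytic minimizer $a_1(a_0,\Omega)=O(|a_0|)$ and an analytic minimum value $\Psi(a_0,\Omega)$, with
$$
\mathcal J(a,\Omega)\ge\Psi(a_0,\Omega)+c\|a_\perp-a_1\|^2 .
$$
The function $\Psi$ is nonnegative and vanishes exactly where $a_0=0$.

Łojasiewicz's inequality [21] states that, on a compact set, the modulus of a real analytic function is bounded below by a constant times a power of the distance to its zero set. Hence $\Psi\ge c|a_0|^N$ for some even $N\ge2$. It follows that
$$
\mathcal J(a,\Omega)\ge c\|a\|^N\ge c\|x\|_\infty^N .
$$

Use this $N$ in the proof of Theorem 15. The periodic trajectories in Step 2 of that proof have $\|x\|_\infty\ge c|s|$. Their frequency tends to $\Omega_0$ as $s\to0$; when $d=1$, we choose period $2\pi$ in Lemma 8. Their mean supply is $U(s)+O(|s|^{N+1})$, which proves (16). ∎

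## References

1. A. K. Strong and L. J. Bridgeman. Local dissipativity analysis of nonlinear systems. arXiv:2511.20838, 2025.
2. A. K. Strong, R. Lavaei and L. J. Bridgeman. Improved small-signal $\mathcal L_2$-gain analysis for nonlinear systems. arXiv:2309.08034, 2023.
3. J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control* 16, 1971.
4. J. C. Willems. Dissipative dynamical systems, Part I. *Arch. Rational Mech. Anal.* 45, 1972.
5. D. Hill and P. Moylan. The stability of nonlinear dissipative systems. *IEEE Trans. Automat. Control* 21, 1976.
6. A. J. van der Schaft. $L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control. *IEEE Trans. Automat. Control* 37, 1992.
7. P. Giesl and S. Hafstein. Revised CPA method to compute Lyapunov functions for nonlinear systems. *J. Math. Anal. Appl.* 410, 2014.
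8. E. Summers et al. Quantitative local $L_2$-gain and reachability analysis for nonlinear systems. *Int. J. Robust Nonlinear Control* 23, 2013.
9. L. Rosier and E. D. Sontag. Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control. arXiv:math/9912007, 1999.
10. X. Ye and W. Tang. Dissipativity analysis of nonlinear systems: a linear–radial kernel-based approach. arXiv:2604.01373, 2026.
11. A. J. Krener. The local solvability of a Hamilton–Jacobi–Bellman PDE around a nonhyperbolic critical point. *SIAM J. Control Optim.* 39, 2001.
12. J.-H. Fu and E. H. Abed. Families of Lyapunov functions for nonlinear systems in critical cases. *IEEE Trans. Automat. Control* 38, 1993.
13. J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.* 146, 2014.
14. A. A. Ahmadi and B. El Khadir. On algebraic proofs of stability for homogeneous vector fields. *IEEE Trans. Automat. Control* 65, 2020.
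15. J. Liu and M. Fitzsimmons. A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function. arXiv:2607.16171, 2026.
16. Converse Lyapunov theorems for planar singularities and two oscillatory modes. arXiv:2612.28914, 2026.
17. A. Fathi and A. Siconolfi. Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation. *Invent. Math.* 155, 2004.
18. A. Fathi and E. Maderna. Weak KAM theorem on non compact manifolds. *NoDEA* 14, 2007.
19. F. Chaplais. Averaging and deterministic optimal control. *SIAM J. Control Optim.* 25, 1987.
20. B. Reznick. Uniform denominators in Hilbert's seventeenth problem. *Math. Z.* 220, 1995.
21. E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
22. W. Magnus and S. Winkler. *Hill's Equation*. Interscience, 1966.
23. H. Edelsbrunner and D. R. Grayson. Edgewise subdivision of a simplex. *Discrete Comput. Geom.* 24, 2000.
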